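# PAC Learning from Positive Quantum Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who sees only positive examples cannot tell the effect of the target from the effect of the underlying distribution. Denis therefore added unlabeled examples, and conjectured that some PAC learnable classes remain out of reach even then. We show that quantum examples remove both obstacles. Positive and unlabeled quantum examples are as powerful as labeled ones under every distribution. Our main result is that the unlabeled examples can be dropped when the unknown distribution lies in a tractable log-linear family, such as product distributions, Markov chains or high-temperature Ising models. Every PAC learnable class is then learnable in polynomial time from positive quantum examples alone. The same method estimates such a distribution in polynomial time from examples truncated to a *completely arbitrary unknown set*, a task that requires exponentially many classical examples. It also learns DNF formulas of non-negligible weight from positive quantum examples under any unknown bounded product distribution.

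## 1 Introduction

In many learning situations, only members of the target concept are ever observed. If $f$ is the target and $\mu$ the underlying distribution, the learner sees the conditional distribution $\mu_f$, in which the two unknowns are mixed. A region may be rare in the sample because $f$ avoids it or because $\mu$ does. For this reason, few classes are learnable from positive examples in the PAC model ([Val84], [Nat87], [Shv90]).

Denis ([Den98], see also [DGL05]) argued that the learner needs additional information about $\mu$, and supplied it through unlabeled examples. He proved that positive and unlabeled examples suffice for every class learnable from statistical queries. For these classes, positive examples alone suffice if $\mu$ is known and can be sampled. His work raises two questions.

1. Do positive and unlabeled examples suffice for *every* PAC learnable class? He conjectured that complements of lattices are a counterexample.
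2. If only the form of $\mu$ is known, can the missing information be drawn from the positive examples themselves?

We answer both questions affirmatively for the quantum examples of Bshouty and Jackson ([BJ99]). A positive quantum example is a copy of the state $\sum_x\sqrt{\mu_f(x)}\,|x\rangle$. We do not settle the conjecture for classical examples.

Section 3 presents the idea. Measuring a positive example gives statistics of $f\mu$. Letting it interfere with a reference state gives statistics of $\sqrt{f\mu}=f\sqrt{\mu}$. The distribution occurs with two different exponents, while the Boolean target is the same in both expressions. Comparing them eliminates the target, however complicated it is.

In section 4 we convert positive and unlabeled quantum examples into labeled ones, even when the positive examples have an unknown log-linear selection bias. Section 5 contains the two main results, which use positive examples only and assume that $\mu$ is an unknown member of a tractable log-linear family.

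- Every PAC learnable class is learnable in polynomial time (theorem 3).
- For every set $f$, the log-density of $\mu_f$ on $f$ can be estimated in time polynomial in the dimension, the inverse accuracy and $1/\mu(f)$ (theorem 4).

The second problem is known as estimation under unknown truncation. Given a membership oracle for $f$, efficient algorithms exist for Gaussians ([DGTZ18]) and, under nondegeneracy conditions, for product distributions ([FKT20]). Without such an oracle, the algorithms we know all restrict $f$. It must be approximable by low-degree polynomials ([KTZ19], [LMZ24], [LMZ26]), and the time is then typically exponential in a power of the inverse accuracy. Statistical query algorithms cannot avoid this in general ([DKPZ24]). Polynomial time has been reached for halfspaces and boxes ([LMZ24]) and for sets with a low-degree algebraic boundary ([Tru26]). Theorem 4 makes no assumption on the shape of $f$. It gives an unconditional exponential gap between quantum and classical sample sizes, whereas in supervised PAC and agnostic learning the two agree up to constant factors ([AW18]).

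Several tools are borrowed. The use of the swap test ([BCWW01]) to compare distributions comes from [AT03]. Theorem 1 is a direct application of the known fact that copies of a state allow one to project on it ([LMR14], [CDMKJ18], [JLS18]). The classical part of theorem 2 combines the two-sample density ratio model ([Qin98]), the convex loss associated with a monotone link ([KKKS11]), and a confidence ellipsoid as in [SL07]. What we believe to be new is the elimination of the target by interference, and its consequences.

## 2 Preliminaries

Let $X_n=\{0,1\}^n$. We identify a concept with its set of positive examples, and assume that the target satisfies $\mu(f)>0$. For a set $A$, we write $\mu_A$ for $\mu$ conditioned on $A$. Norms of vectors are Euclidean.

If $\rho\ge0$ is a nonzero function on $X_n$, then $|\rho\rangle$ is the unit vector proportional to $\sum_x\sqrt{\rho(x)}\,|x\rangle$. We put
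$$|f,\mu\rangle=\sum_x\sqrt{\mu(x)}\,|x\rangle|f(x)\rangle .$$

**Definition 1.** *A **labeled**, **positive** or **unlabeled quantum example** is a copy of $|f,\mu\rangle$, $|\mu_f\rangle$ or $|\mu\rangle$, respectively.*

Measuring such a state gives the corresponding classical example. The learner receives copies only. It has no access to a circuit that prepares them, and it makes no membership queries.

**Definition 2.** *A class $\mathcal C$ is **learnable** from given kinds of examples under a family $\mathcal M$ of distributions if some quantum algorithm has the following property. For all $f\in\mathcal C$ and $\mu\in\mathcal M$ over $X_n$, given these examples, $\epsilon$, $\delta$ and a bound $s$ on the size of $f$, it runs in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$ and outputs, with probability at least $1-\delta$, a Boolean circuit $h$ with $\mu(f\Delta h)\le\epsilon$.*

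*When $\mathcal M$ contains all distributions, $QPAC$ denotes the classes learnable from labeled quantum examples, and $QPOSEX$ those learnable from positive and unlabeled quantum examples.*

Every classically PAC learnable class is in $QPAC$.

**Definition 3.** *A **feature map** is a polynomial-time computable map $\phi:X_n\to\mathbb Q^m$, with $m$ polynomial in $n$, such that $\|\phi(x)\|\le1$ and $\phi_1(x)=1/2$ for all $x$.*

To produce a state *up to error $\delta$* means to do so within trace distance $\delta$. This changes the success probability of any later algorithm by at most $\delta$. For pure states, the trace distance is at most the Euclidean distance.

Our algorithms make polynomially many estimates. We give each enough confidence for a union bound, and reason on the event that all are correct. Rounding errors and errors of state preparation can be made smaller than any prescribed inverse polynomial, and we omit them.

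We use three standard facts.

**Reweighting** (see [ORR13]). Let $\rho$ be a distribution and let $r:X_n\to[0,1]$ be efficiently computable. Append to $|\rho\rangle$ a qubit in the state $\sqrt{1-r(x)}|0\rangle+\sqrt{r(x)}|1\rangle$ and measure it. With probability $E_\rho[r]$ the outcome is 1, and $|r\rho\rangle$ remains. In particular, we can condition on an efficiently decidable set of non-negligible weight.

**Stability.** If $e^{-2\eta}\rho\le\rho'\le e^{2\eta}\rho$ and $\eta\le1$, then $\||\rho\rangle-|\rho'\rangle\|\le2(e^\eta-1)\le4\eta$.

**Gradient descent** (from the regret bound of [Zin03]). Let $F$ be convex and differentiable on a closed convex subset of the ball of radius $B$. Suppose that its gradients are estimated within $\tau$ by vectors of norm at most $\Gamma$. After $t$ projected gradient steps of size $2B/(\Gamma\sqrt t)$, the average iterate $\bar z$ satisfies
$$F(\bar z)\le\min F+2B\left(\Gamma/\sqrt t+\tau\right).\tag{1}$$

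## 3 Can positive examples reveal the underlying distribution?

Classical examples cannot, even if the distribution has a single unknown parameter. A random target can imitate a change of parameter, as observed for Gaussians in [DGTZ18].

*Example 1.* Let $\mu$ be uniform and $f=X_n$. Let $\mu'$ be the product distribution in which $x_1=1$ has probability $2/3$ and the other bits are uniform. Choose a set $S$ containing half of $X_{n-1}$, and let
$$f'=\{x:x_1=0\}\cup\{(1,z):z\in S\}.$$
Then $\mu'(f')=2/3$, and the bit $x_1$ is unbiased under both $\mu_f$ and $\mu'_{f'}$.

**Proposition 1.** *Each of the following tasks requires at least $2^{n/2}/3$ classical positive examples, for success probability $2/3$.*

1. *Deciding whether the underlying distribution in example 1 is $\mu$ or $\mu'$.*
2. *Deciding whether a target has weight $1$ or $1/4$ under the uniform distribution, even with unlabeled examples.*

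*Proof.* For the first task, choose $S$ uniformly at random and draw $T$ examples. The first bits have the same law in both cases, and so do the examples beginning with 0. Condition on the examples beginning with 1 being distinct. In both cases they then form a uniformly random sequence of distinct strings beginning with 1. The total variation distance is therefore at most the probability of a repetition, which is at most $\binom T2/2^{n-2}$. This distance must be at least $1/3$.

For the second task, apply the same argument to $X_n$ and a random set of size $2^{n-2}$. The unlabeled examples are uniform in both cases. □

Quantum examples give access to a second kind of statistic.

**Proposition 2.** *Let $P$ and $\nu$ be any distributions on $X_n$ and let $g:X_n\to[-1,1]$ be efficiently computable. With probability $1-\delta$, the number*
$$I=\sum_xg(x)\sqrt{P(x)\nu(x)}$$
*can be estimated within $\tau$, in polynomial time, from $O(\tau^{-4}\log(2/\delta))$ copies of $|P\rangle$ and $|\nu\rangle$. The measurements do not depend on $g$.*

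*Proof.* Apply the swap test to $|P\rangle|\nu\rangle$ and then measure both registers. The outcome $(\sigma,x,y)\in\{\pm1\}\times X_n^2$ has probability
$$\tfrac14\left(\sqrt{P(x)\nu(y)}+\sigma\sqrt{\nu(x)P(y)}\right)^2 .$$
Let $c=\sum_x\sqrt{P(x)\nu(x)}$. Then $E[\sigma]=c^2$, $E[\sigma g(x)]=cI$ and $|I|\le c$. Let $\hat C$ and $\hat J$ estimate these two means within $\xi=\tau^2/3$.

If $\hat C\le\tau^2/2$, then $c\le\tau$ and we answer 0. Otherwise we answer $\hat J/\sqrt{\hat C}$. Since $c\,|c-\sqrt{\hat C}|\le|c^2-\hat C|\le\xi$, the error is at most $2\xi/\sqrt{\hat C}\le\tau$. □

Return to example 1, with $P=\mu'_{f'}$ and $\nu$ uniform. The ratio
$$P(x_1=b)\Big/\sum_{x:\,x_1=b}\sqrt{P(x)\nu(x)}$$
equals $1$ for $b=0$ and $\sqrt2$ for $b=1$, whatever $S$ is. Squaring gives the true odds, 2 to 1. We have found the distribution without identifying the target. The next two sections make this computation general.

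## 4 Learning from positive and unlabeled quantum examples

**Theorem 1.** *For every $f$ and $\mu$, the state $|f,\mu\rangle^{\otimes T}$ can be produced up to error $\delta$ from $T$ copies of $|\mu\rangle$ and $O(T^2/\delta^2)$ copies of $|\mu_f\rangle$. The circuit has size $\mathrm{poly}(n,T,1/\delta)$ and does not depend on $f$ or $\mu$.*

*Proof.* Write $|\mu\rangle=\sqrt{\mu(f)}\,|P\rangle+\sqrt{1-\mu(f)}\,|N\rangle$, where $P=\mu_f$ and $N=\mu_{X_n\setminus f}$. The second term is absent if $\mu(f)=1$. The states $|P\rangle$ and $|N\rangle$ are orthogonal.

Let $k$ be the least power of two with $k\ge2T^2/\delta^2$. Register 0 holds an unlabeled example, and registers $1,\dots,k-1$ hold copies of $|P\rangle$. A counter holds the uniform superposition $|\omega\rangle$ of $0,\dots,k-1$. Let $|A\rangle=|P\rangle^{\otimes(k-1)}|\omega\rangle$.

Let $U$ exchange registers 0 and $j$ when the counter equals $j$. Define the projector $\Pi=U^\dagger(I\otimes|\omega\rangle\langle\omega|)U$. With one more qubit for the label, the unitary
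$$V=\Pi\otimes\mathrm{NOT}+(I-\Pi)\otimes I$$
has a circuit of size $\mathrm{poly}(n,k)$.

The state $|P\rangle|A\rangle$ is fixed by $\Pi$. Next, the $k$ states with $|N\rangle$ in one register and $|P\rangle$ in all the others are orthonormal. The norm of $\Pi|N\rangle|A\rangle$ is the norm of their average, namely $1/\sqrt k$. Hence
$$V|P\rangle|A\rangle|0\rangle=|P\rangle|A\rangle|1\rangle,\qquad\big\|V|N\rangle|A\rangle|0\rangle-|N\rangle|A\rangle|0\rangle\big\|=\sqrt{2/k}.$$
Up to the order of the registers, $V$ thus maps $|\mu\rangle|A\rangle|0\rangle$ to within $\sqrt{2/k}$ of $|f,\mu\rangle|A\rangle$.

Apply $V$ to the $T$ unlabeled examples in turn, with the same auxiliary registers. By the triangle inequality the total error is at most $T\sqrt{2/k}\le\delta$. □

**Corollary 1.** *$QPOSEX=QPAC$. In particular, complements of integer lattices are learnable from positive and unlabeled quantum examples.*

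*Proof.* Theorem 1 gives $QPAC\subseteq QPOSEX$. Conversely, measuring the label of $|f,\mu\rangle$ in the Hadamard basis leaves $|\mu\rangle$ on the outcome $+$, which has probability $1/2$. Measuring it in the standard basis leaves $|\mu_f\rangle$ with probability $\mu(f)$. Estimate $\mu(f)$ within $\epsilon/4$ and output the empty concept if the estimate is below $3\epsilon/4$. Otherwise both simulations are efficient.

Lattices, and hence their complements, are PAC learnable by [HSW92]. □

Theorem 1 does not assume that $f$ belongs to any class, so it also transfers agnostic learners for deterministic labels. The classical situation is different (compare [MB25]). By proposition 1, competing even with the two constant concepts takes exponentially many classical positive examples.

We now suppose that the two sources of examples do not match. We have copies of $|\nu\rangle$, for an arbitrary unknown distribution $\nu$. We also have copies of $|P\rangle$, for a distribution of the form
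$$P(x)=f(x)\,\nu(x)\,e^{2u(x)},\qquad u=w\cdot\phi,\quad\|w\|\le B.\tag{2}$$
The feature map $\phi$ and the bound $B\ge1$ are known. The vector $w$ is unknown, and $f$ is an arbitrary unknown set. We call $u$ the *tilt*. Note that
$$E_P[e^{-2u}]=\nu(f)\le1.\tag{3}$$

**Theorem 2.** *Assume (2), let $L\ge1$ be an integer, and let $\eta,\epsilon,\delta\in(0,1)$. In time $\mathrm{poly}(n,B,e^L,1/\eta,1/\epsilon,1/\delta)$, one can compute a function $v=\bar w\cdot\phi$ and a circuit for a set $R$ such that, with probability $1-\delta$:*

1. *$|v(x)|\le L+1$ and $|v(x)-u(x)|\le\eta$ for **every** $x\in R$;*
2. *$P(R)\ge P(|u|\le L)-\epsilon$.*

The first conclusion also covers the negative points of $R$, which $P$ never produces. This will matter in section 5.

*Proof.* We use the following algorithm.

> **Learning the tilt (TILT)**
> **Input:** $n,B,L,\eta,\epsilon$
> **Begin**
> 1. Let $\zeta=\epsilon\eta^2/(14m)$, $H=\lceil64B^3e^{L+2}/\zeta\rceil$ and $s(t)=\min(e^{-t},H)$.
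> 2. By proposition 2, compute $\hat b$ within $1/(2H)$ of $b=\sum_x\sqrt{P(x)\nu(x)}\,\phi(x)$.
> 3. Run $H^4$ projected gradient steps on the ball of radius $B$. At a point $z$, use as gradient $\hat b$ minus an estimate, within $1/(2H)$, of $E_P[s(z\cdot\phi)\phi]$.
> 4. Let $\bar w$ be the average iterate, $v=\bar w\cdot\phi$ and $G=\{x:|v(x)|\le L+1\}$.
> 5. Let $\lambda=\zeta/B^2$. Estimate $M=E_P[1_G\,\phi\phi^\top]$ by a symmetric matrix $\hat M$, within $\lambda/2$ in operator norm. Put $A=\hat M+\lambda I$.
> 6. Let $R=\{x\in G:\phi(x)^\top A^{-1}\phi(x)\le2m/\epsilon\}$.
>
> **End**
> **Output:** $v,R$

Steps 3 and 5 use measured copies of $|P\rangle$. The running time is as stated.

*The target cancels.* By (2), we have $\sqrt{P\nu}=Pe^{-u}$ at every point, both sides being zero outside $f$. Therefore $b=E_P[e^{-u}\phi]$. Define
$$D(p,q)=\int_q^p\big(s(q)-s(t)\big)\,dt,\qquad F(z)=E_P\big[D(z\cdot\phi,u)\big].$$
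As $s$ is continuous and nonincreasing, $F$ is convex, differentiable and nonnegative. Moreover $F(w)=0$ and
$$\nabla F(z)=E_P[s(u)\phi]-E_P[s(z\cdot\phi)\phi].$$
We have $0\le e^{-u}-s(u)\le e^{-2u}/H$. By (3), $b$ is thus within $1/H$ of $E_P[s(u)\phi]$. So the vectors used in step 3 are within $2/H$ of $\nabla F$, and their norm is at most $2H$. By (1),
$$F(\bar w)\le8B/H.$$

*The error is small on average.* The number $D(p,q)$ is the integral of $|s'(t)|\,|p-t|$ over the segment between $q$ and $p$. On $(-L-2,L+2)$ we have $|s'(t)|\ge e^{-L-2}$.

Suppose that $\min(|p|,|q|)\le L+1$ and $|p-q|\le2B$. Then the segment meets this interval in a subsegment of length at least $\min(|p-q|,1)\ge|p-q|/(2B)$. Hence
$$D(p,q)\ge\frac{(p-q)^2}{8B^2e^{L+2}}.$$
With $G'=\{x:|u(x)|\le L\}$, we obtain
$$E_P\big[1_{G\cup G'}(v-u)^2\big]\le64B^3e^{L+2}/H\le\zeta.\tag{4}$$
On $G'\setminus G$ we have $|v-u|>1$. So $P(G)\ge P(G')-\zeta$.

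*The error is small everywhere on $R$.* We have $M+\frac\lambda2I\preceq A\preceq M+\frac{3\lambda}2I$. By (4),
$$(\bar w-w)^\top A(\bar w-w)\le\zeta+6\lambda B^2=7\zeta.$$
For $x\in R$, the Cauchy–Schwarz inequality gives $(v(x)-u(x))^2\le7\zeta\cdot2m/\epsilon=\eta^2$. This is the first conclusion.

Finally, $E_P[1_G\,\phi^\top A^{-1}\phi]=\mathrm{tr}(A^{-1}M)\le m$. Markov's inequality gives $P(G\setminus R)\le\epsilon/2$. Since $\zeta\le\epsilon/2$, the second conclusion follows. □

**Corollary 2.** *Assume (2), and let $W\ge1$ be a known upper bound on $E_P[e^{2u}]$ and $E_\nu[fe^{-2u}]$. Then $|f,\nu\rangle^{\otimes T}$ can be produced up to error $\delta$ in time $\mathrm{poly}(n,B,W,T,1/\delta)$.*

*Proof.* Let $\tau=(\delta/8T)^4/W$, and let $L$ be the least positive integer with $(W+1)e^{-2L}\le\tau/2$. By (3) and Markov's inequality, $P(|u|>L)\le\tau/2$.

Run TILT with $\epsilon=\tau/2$, failure probability $\delta/4$, and a value of $\eta$ fixed below. Then $P(R)\ge1-\tau$, and the Cauchy–Schwarz inequality gives
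$$\nu(f\setminus R)\le\sqrt{E_\nu[fe^{-2u}]\,(1-P(R))}\le\sqrt{W\tau}.$$
So $|f\cap R,\nu\rangle$ is within $\sqrt2\,(W\tau)^{1/4}\le\delta/(4T)$ of $|f,\nu\rangle$.

Reweight $|P\rangle$ by $1_R\,e^{-2v-2L-2}$. This succeeds with probability at least $e^{-4L-4}/2$. By stability, the result is within $4\eta$ of $|\nu_{f\cap R}\rangle$.

Use these states in theorem 1 for the pair $(f\cap R,\nu)$, with error $\delta/4$. The number $k$ of copies needed depends only on $T$ and $\delta$. Taking $\eta=\delta/(16k)$ makes the total error at most $\delta$. □

For instance, suppose that $\nu(f)\ge\alpha$, and that a positive instance is recorded with an unknown probability $\exp(w'\cdot\phi(x))\in[\beta,1]$, where $\|w'\|$ is polynomially bounded. The corollary applies with $W=1/(\alpha\beta)$. Such a selection bias can thus be removed for every class and every distribution.

## 5 Learning from positive quantum examples only

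Theorem 2 does not require $\nu$ to be the true distribution. The learner may therefore try to prepare $|\nu\rangle$ itself, from a crude fit to the positive data.

**Definition 4.** *Fix a feature map $\phi$ and a polynomial $B=B(n)\ge1$. A distribution $\mu$ is **log-linear** if $\ln\mu=\theta\cdot\phi$ with $\|\theta\|\le B$.*

*A family $\mathcal M$ of log-linear distributions is **tractable** if there is an algorithm FIT with the following property. Given classical examples from any distribution $Q$ on $X_n$, it runs in time $\mathrm{poly}(n,1/\delta)$ and returns, with probability $1-\delta$, a description of a log-linear distribution $\nu$ such that:*

- *$E_Q[\ln(\mu/\nu)]\le1$ for every $\mu\in\mathcal M$ over $X_n$;*
- *the parameter vector of $\nu$ can be computed, and $|\nu\rangle$ can be prepared, within $\gamma$ in time $\mathrm{poly}(n,1/\gamma)$.*

The first condition asks for approximate maximum likelihood in the ordinary sense. It makes no reference to a target.

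We call *preparable Gibbs family* a family $\mu_\theta(x)=e^{\theta\cdot\psi(x)}/Z(\theta)$, $\theta\in\Theta$, satisfying the following conditions.

- The map $(1/2,\psi)$ is a feature map.
- The set $\Theta$ is closed and convex, has polynomial radius, and admits efficient projection.
- For some known $\theta_0\in\Theta$, the number $Z(\theta_0)$ is efficiently computable.
- Given $\theta\in\Theta$, the state $|\mu_\theta\rangle$ can be prepared within $\gamma$ in time $\mathrm{poly}(n,1/\gamma)$.

**Proposition 3.** *The following families are tractable.*

1. *For fixed $k$, the Bayesian networks in which each $x_i$ has at most $k$ unknown parents among $x_1,\dots,x_{i-1}$, and all conditional probabilities are at least $2^{-n}$.*
2. *Every preparable Gibbs family.*

*Proof.* 1. Take as features the constant and the suitably scaled conjunctions of at most $k+1$ literals. The logarithm of any member is a sum of at most $2^{k+1}n$ conjunctions, with coefficients bounded by $n$.

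Draw a sample in which every such conjunction has frequency within $1/(2^{k+2}n^2)$ of its probability. The empirical log-likelihood of every member is then correct within $1/2$, so an empirical maximizer satisfies the first condition. It is found separately for each $i$, by trying all parent sets and clipping the empirical conditional probabilities to $[2^{-n},1-2^{-n}]$. Its state is prepared by successive controlled rotations ([LYC14]).

2. The function $\ln Z(\theta)-\theta\cdot E_Q[\psi]$ is convex. Its gradient $E_{\mu_\theta}[\psi]-E_Q[\psi]$ can be estimated by sampling, so (1) gives the fit. The constant coefficient is obtained from
$$\ln Z(\theta)=\ln Z(\theta_0)+\int_0^1E_{\mu_{\theta_0+t(\theta-\theta_0)}}\big[(\theta-\theta_0)\cdot\psi\big]\,dt .$$
The integrand can be estimated by sampling. Its derivative is a variance and is polynomially bounded, so polynomially many values of $t$ suffice. □

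Product distributions with biases in $[2^{-n},1-2^{-n}]$ fall under both items. The first item also contains Markov chains of any fixed order.

The second item contains the Ising models, on an unknown and possibly dense graph, with polynomially bounded fields and $\sum_j|J_{ij}|\le1-c$ for all $i$, where $c>0$ is fixed. Indeed, along the segment from 0 to $\theta$, the Glauber dynamics has spectral gap at least $c/n$ ([LP17]). By [AT03] and [WA08], one can efficiently pass from the first stationary state to the last along a polynomial sequence of such reversible chains, provided that the gaps and the consecutive overlaps are at least inverse polynomial.

We now state the main results.

**Theorem 3.** *Let $\mathcal M$ be a tractable family. Every class in $QPAC$, and so every PAC learnable class, is learnable under $\mathcal M$ from positive quantum examples only.*

No lower bound on the weight of the target is assumed in this theorem.

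**Theorem 4.** *Let $\mathcal M$ be a tractable family, let $\mu\in\mathcal M$ be unknown, and let $f$ be an arbitrary unknown set with $\mu(f)\ge\alpha$. From $\alpha$ and copies of $|\mu_f\rangle$, one can compute in time $\mathrm{poly}(n,1/\alpha,1/\epsilon,1/\delta)$ a vector $z$ such that, with probability $1-\delta$,*
$$E_{\mu_f}\big[(z\cdot\phi-\ln\mu_f)^2\big]\le\epsilon .$$

One difficulty remains. The fitted distribution may give far too little weight to some part of the positive examples, and interference tells us almost nothing about that part. We therefore remove the region on which TILT has succeeded and fit again on what is left. From now on, $P=\mu_f$.

> **Covering the positive examples (COVER)**
> **Input:** $n$ and $\alpha,\epsilon,\eta\in(0,1)$
> **Begin**
> Let $L=\lceil3+\ln(2/(\alpha\epsilon))\rceil$, $K=\lceil4\ln(1/\epsilon)\rceil$ and $Y_1=X_n$.
> **For** $j=1,\dots,K$ **do**
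> 1. Compute $\hat p_j$ within $\epsilon\eta/4$ of $P(Y_j)$. **If** $\hat p_j<3\epsilon/4$ **then** exit the loop.
> 2. Let $\nu_j$ be the result of FIT on $P_{Y_j}$.
> 3. Run TILT on $|P_{Y_j}\rangle$ and $|\nu_j\rangle$ with input $n,2B,L,\eta,1/4$. Call its output $v_j,R'_j$, and put $R_j=R'_j\cap Y_j$.
> 4. Estimate $P_{Y_j}(R_j)$ within $1/16$. **If** the estimate is below $3/16$ **then** exit the loop.
> 5. Keep the index $j$, and put $Y_{j+1}=Y_j\setminus R_j$.
>
> **EndFor**
> **End**
> **Output:** $(R_j,\nu_j,v_j,\hat p_j)$ for the kept indices

The kept sets are disjoint. Let $R$ be their union, and define on all of $X_n$
$$u_j=\tfrac12\big(\ln\mu-\ln\nu_j-\ln\mu(f\cap Y_j)\big).\tag{5}$$

**Lemma 1.** *COVER runs in time $\mathrm{poly}(n,1/\alpha,1/\epsilon,1/\eta,1/\delta)$, and the following holds with probability $1-\delta$.*

1. *Whatever $\mu(f)$ is, every kept index satisfies*
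$$P(Y_j)\ge\epsilon/2,\qquad P_{Y_j}(R_j)\ge1/8,\qquad|\ln\hat p_j-\ln P(Y_j)|\le\eta.$$
*Moreover, $|v_j|\le L+1$ and $|v_j-u_j|\le\eta$ on $R_j$.*
2. *If $\mu(f)\ge\alpha$, then $P(R)\ge1-\epsilon$.*

*Proof.* If step 1 is passed, then $P(Y_j)\ge\epsilon/2$ and $\hat p_j$ has relative error at most $\eta/2$. Copies of $|P_{Y_j}\rangle$ are obtained by conditioning.

We have $P_{Y_j}=1_{f\cap Y_j}\,\nu_j\,e^{2u_j}$. Since $\mu\ge e^{-B}$ everywhere, $|\ln\mu(f\cap Y_j)|\le B$. So $u_j=w\cdot\phi$ for some $w$ with $\|w\|\le2B$, and theorem 2 applies. Together with the test in step 4, this gives the first point. The time bound follows from $e^L=O(1/(\alpha\epsilon))$.

Suppose now that $\mu(f)\ge\alpha$. Then $\mu(f\cap Y_j)\ge\alpha\epsilon/2$, and the guarantee of FIT gives
$$2E_{P_{Y_j}}[u_j]\le1+\ln(2/(\alpha\epsilon)).$$
We have $|t|\le t+e^{-2t}$ for every real $t$. By (3), it follows that $E_{P_{Y_j}}|u_j|\le L/2$. Markov's inequality gives $P_{Y_j}(|u_j|\le L)\ge1/2$, and so $P_{Y_j}(R_j)\ge1/4$ by theorem 2.

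Thus the loop is never left at step 4. If it is left at step 1, the uncovered weight under $P$ is less than $\epsilon$. If it runs to the end, that weight is at most $(3/4)^K\le\epsilon$. □

*Proof of theorem 3.* We achieve error $2\epsilon$ with probability $1-\delta$. Let $T$ bound the number of labeled examples that the given learner uses for error $\epsilon$ and failure probability $\delta'=\delta/(6K)$. Run COVER with $\alpha=\epsilon$, $\eta=\delta'/(4T)$ and failure probability $\delta/2$.

Fix a kept index $j$. We produce positive and unlabeled examples for the pair $(f,\mu_{R_j})$.

- Conditioning $|P\rangle$ on $R_j$ succeeds with probability at least $\epsilon/16$. It gives exactly $|(\mu_{R_j})_f\rangle$.
- By (5), $\nu_je^{2u_j}=\mu/\mu(f\cap Y_j)$ at every point, positive or negative. Reweighting $|\nu_j\rangle$ by $1_{R_j}e^{2v_j-2L-2}$ therefore gives a state within $4\eta$ of $|\mu_{R_j}\rangle$. The success probability is at least $e^{-2L-4}\mu(R_j)/\mu(f\cap Y_j)\ge e^{-2L-4}/8$.

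By theorem 1 we obtain $|f,\mu_{R_j}\rangle^{\otimes T}$ up to error $\delta'+4\eta T=2\delta'$. With probability at least $1-3\delta'$, the learner then returns $h_j$ with $\mu_{R_j}(f\Delta h_j)\le\epsilon$.

Output $h=\bigcup_j(h_j\cap R_j)$. We have
$$\mu(f\Delta h)\le\epsilon\sum_j\mu(R_j)+\mu(f\setminus R)\le\epsilon+\mu(f\setminus R).$$
If $\mu(f)<\epsilon$, the last term is less than $\epsilon$. Otherwise it is at most $1-P(R)\le\epsilon$, by lemma 1. □

*Proof of theorem 4.* Let $\ell=\ln\mu-\ln\mu(f)$. This function equals $\ln P$ on $f$, and $\ell=z^*\cdot\phi$ with $\|z^*\|\le3B$. Run COVER with parameters $\alpha,\epsilon',\eta$. For $x\in R_j$, put
$$y(x)=\ln\nu_j(x)+2v_j(x)+\ln\hat p_j,$$
where $\ln\nu_j$ is computed within $\eta$. Since $\mu(f\cap Y_j)=\mu(f)P(Y_j)$, equation (5) and lemma 1 give $|y-\ell|\le4\eta$ on $R$.

Using (1) and classical positive examples, minimize $E_P[1_R(z\cdot\phi-y)^2]$ within $\eta^2$ over $\|z\|\le3B$. Comparison with $z^*$ shows that the value reached is at most $17\eta^2$. Outside $R$ we use $|z\cdot\phi-\ell|\le6B$. Thus
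$$E_P[(z\cdot\phi-\ell)^2]\le2\cdot17\eta^2+2\cdot16\eta^2+36B^2\epsilon'.$$
Take $\eta^2\le\epsilon/132$ and $\epsilon'=\epsilon/(72B^2)$. □

To recover $\mu$ outside $f$, some nondegeneracy is needed. If a linear combination of the $\psi_i$ is constant on $f$, moving $\theta$ in that direction does not change $\mu_f$, and even knowing $f$ would not help. This is the only obstruction.

**Corollary 3.** *Let $\mu=\mu_\theta$ be an unknown member of a preparable Gibbs family. Let $f$ be any unknown set with $\mu(f)\ge\alpha$ and $\mathrm{Cov}_{\mu_f}(\psi)\succeq\lambda I$. From $\alpha$, $\lambda$ and positive quantum examples, one can estimate $\theta$ and $\mu(f)$ within $\epsilon$, and produce $|f,\mu\rangle^{\otimes T}$ up to error $\delta$, in time $\mathrm{poly}(n,T,1/\alpha,1/\lambda,1/\epsilon,1/\delta)$.*

*Proof.* Apply theorem 4 with accuracy $\lambda\gamma^2$, and write $z=(z_1,z')$. A mean square is at least the corresponding variance, so $\|z'-\theta\|\le\gamma$. The projection $\hat\theta$ of $z'$ on $\Theta$ is also within $\gamma$ of $\theta$.

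Hence $|\ln\mu_{\hat\theta}-\ln\mu|\le2\gamma$ everywhere, and $|\mu_{\hat\theta}\rangle$ is within $4\gamma$ of $|\mu\rangle$. For a sufficiently small inverse polynomial $\gamma$, this state can serve as the unlabeled example in theorem 1. Measuring labels then gives $\mu(f)$. □

The two instances of example 1 satisfy these hypotheses. For $\mu'_{f'}$, Bessel's inequality shows that the mean of $S$ is within $1/2$ of the center of the cube. So for a unit vector $(w_1,w')$, the variance of $w\cdot x$ is at least
$$\tfrac18\|w'\|^2+\tfrac14\big(|w_1|-\tfrac12\|w'\|\big)_+^2\ge\tfrac1{16}.$$
Thus the problem of corollary 3 takes polynomial time with quantum examples, and requires $\Omega(2^{n/2})$ classical examples.

In theorem 4, the log-linear form is needed only for the running time.

**Proposition 4.** *Let $\mathcal M$ be any finite set of distributions that are bounded below by $e^{-B}$, with $B\ge1$. Let $\mu\in\mathcal M$ and $\mu(f)\ge\alpha$. Then $\mathrm{poly}(\ln|\mathcal M|,B,1/\alpha,1/\epsilon,1/\delta)$ copies of $|\mu_f\rangle$ suffice to find, with probability $1-\delta$, a member $\mu'\in\mathcal M$ and a number $t$ with $E_{\mu_f}[(\ln\mu'+t-\ln\mu_f)^2]\le\epsilon$.*

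*Proof.* Run COVER with empirical maximum likelihood over $\mathcal M$ as FIT. In TILT, put $m=1$ and replace gradient descent by a search among the functions
$$v=\tfrac12(\ln\mu'-\ln\nu+t),$$
where $\mu'\in\mathcal M$ and $t\in[0,B]$ is a multiple of $H^{-2}$. These functions and $u$ are bounded by $B$. One candidate is within $H^{-2}$ of $u$, so its loss $E[D(v,u)]$ is at most $1/H$. Expectations here are under the positive distribution given to TILT.

Up to a term independent of $v$, the loss equals $E[v\,s(u)]-E[\int_0^vs]$. The first term is within $B/H$ of $E[ve^{-u}]$, to which proposition 2 applies. One set of measurements therefore estimates all these values within $2B/H$, at a cost logarithmic in their number. The best candidate has loss at most $5B/H$, so (4) holds. Return $G$ in place of $R$.

The covering argument of lemma 1 is unchanged. In the proof of theorem 4, inequality (4) gives $E_P[1_R(y-\ell)^2]=O(K\eta^2)$ in place of the pointwise bound. This suffices for the final least squares step, which is now a search over $\mu'$ and a fine grid of values of $t$. □

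Theorem 4 also needs very little coherence. Suppose that each positive example is intact only with a known probability $\kappa$, and has otherwise been measured without our being told. Conditioning preserves this form. In proposition 2, the mean of $\sigma g(x)$ becomes $\kappa cI+(1-\kappa)J$, where $J$ is its mean on measured examples. We can estimate $J$ separately by measuring examples ourselves. The theorem therefore holds with an extra factor $\mathrm{poly}(1/\kappa)$.

Our last application concerns a learner that works only under particular distributions. A product distribution is *$c$-bounded* if its biases lie in $[c,1-c]$. For fixed $c\in(0,1/2]$, DNF formulas are learnable in polynomial time from labeled quantum examples under every known $c$-bounded product distribution ([KRS19], extending [BJ99]). The next result should be compared with corollary 1 of [Den98], which treats $k$-DNF under the uniform distribution.

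**Corollary 4.** *Fix $c$. Under an unknown $c$-bounded product distribution $\mu$, DNF formulas $f$ with $s$ terms and $\mu(f)\ge\alpha$ are learnable from $\alpha$ and positive quantum examples in time $\mathrm{poly}(n,s,1/\alpha,1/\epsilon,1/\delta)$.*

*Proof.* Let $p$ and $p^+$ be the means of $\mu$ and $\mu_f$. Relative entropy with respect to a product distribution is superadditive. With Pinsker's inequality, this gives
$$2\|p^+-p\|^2\le KL(\mu_f\,\|\,\mu)\le\ln(1/\alpha).$$
Estimate $p^+$ within distance 1 and clip the result to $[c,1-c]^n$. We obtain $q$ with $\|q-p\|^2\le\ln(1/\alpha)+2$. Let $\nu$ be the product distribution with mean $q$. Then
$$\sum_x\frac{\mu(x)^2}{\nu(x)}=\prod_i\Big(1+\frac{(p_i-q_i)^2}{q_i(1-q_i)}\Big)\le C:=(e^2/\alpha)^{2/c},$$
and the same bound holds with $\mu$ and $\nu$ exchanged.

The tilt $u=\frac12\ln\big(\mu/(\mu(f)\nu)\big)$ is affine in $x$, with polynomially bounded coefficients. It satisfies the hypothesis of corollary 2 with $W=C/\alpha^2$. We can thus run the DNF learner under $\nu$ with error $\epsilon^2/C$. By the Cauchy–Schwarz inequality, the error under $\mu$ is at most $\epsilon$. □

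## 6 Conclusion

With quantum examples, negative data can always be replaced by unlabeled data. When the distribution lies in a tractable family, the unlabeled data can be dispensed with too, because the positive examples already carry the additional information that Denis asked for. This information can be extracted before the target is learned, and its cost does not depend on the complexity of the target.

We have not tried to optimize the polynomials, and it would be interesting to know the best rate at which positive examples can be converted into labeled ones. It also remains to find which other families of distributions admit a polynomial-time version of proposition 4.

## References

[AT03] D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. In *STOC*, 2003.

[AW18] S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *Journal of Machine Learning Research*, 19, 2018.

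[BCWW01] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. *Physical Review Letters*, 87, 2001.

[BJ99] N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.*, 28(3), 1999.

[CDMKJ18] U. Chabaud, E. Diamanti, D. Markham, E. Kashefi, and A. Joux. Optimal quantum-programmable projective measurement with linear optics. *Physical Review A*, 98, 2018.

[Den98] F. Denis. PAC learning from positive statistical queries. In *ALT*, LNAI 1501, pages 112–126, 1998.

[DGL05] F. Denis, R. Gilleron, and F. Letouzey. Learning from positive and unlabeled examples. *Theoretical Computer Science*, 348(1):70–83, 2005.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. In *FOCS*, 2018.

[DKPZ24] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. In *COLT*, 2024.

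[FKT20] D. Fotakis, A. Kalavasis, and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. In *COLT*, 2020.

[HSW92] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21(2):240–266, 1992.

[JLS18] Z. Ji, Y.-K. Liu, and F. Song. Pseudorandom quantum states. In *CRYPTO*, 2018.

[KKKS11] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011.

[KRS19] V. Kanade, A. Rocchetto, and S. Severini. Learning DNFs under product distributions via μ-biased quantum Fourier sampling. *Quantum Information and Computation*, 19, 2019.

[KTZ19] V. Kontonis, C. Tzamos, and M. Zampetakis. Efficient truncated statistics with unknown truncation. In *FOCS*, 2019.

[LMR14] S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 10, 2014.

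[LMZ24] J. H. Lee, A. Mehrotra, and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. In *FOCS*, 2024.

[LMZ26] J. H. Lee, A. Mehrotra, and M. Zampetakis. Smoothed analysis of learning from positive samples. In *STOC*, 2026. arXiv:2504.10428.

[LP17] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[LYC14] G. H. Low, T. J. Yoder, and I. L. Chuang. Quantum inference on Bayesian networks. *Physical Review A*, 89, 2014.

[MB25] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[Nat87] B. K. Natarajan. On learning boolean functions. In *STOC*, pages 296–304, 1987.

[ORR13] M. Ozols, M. Roetteler, and J. Roland. Quantum rejection sampling. *ACM Transactions on Computation Theory*, 5(3), 2013.

[Qin98] J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 85(3), 1998.

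[Shv90] H. Shvaytser. A necessary condition for learning from positive examples. *Machine Learning*, 5:101–113, 1990.

[SL07] A. L. Strehl and M. L. Littman. Online linear regression and its application to model-based reinforcement learning. In *NIPS*, 2007.

[Tru26] A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

[Val84] L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27(11):1134–1142, 1984.

[WA08] P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. *Physical Review A*, 78, 2008.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
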